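# THE SHARP SMALL-TIME BIAS OF DIFFUSION MEANS ON COMPACT RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform central limit theorem of Cao (2026) centers the empirical diffusion mean at its population counterpart. We determine when it can be centered at the Fréchet mean instead. For every distribution on a compact Riemannian manifold, the Fréchet function at a diffusion $t$-mean, $t\le1$, exceeds its minimum by at most $Ct\,d^{2/3}$, where $d$ is the distance to any Fréchet mean. Hence the bias is $O(t^{3/(3p-2)})$ if the Fréchet function grows at order $p\ge2$. On a Berger sphere, three-point distributions depending on $t$ attain each of these orders. If the Fréchet mean is unique and nondegenerate, the empirical diffusion mean at time $t_n=O(n^{-2/3})$ satisfies the central limit theorem of the Fréchet mean. For every other sequence $t_n\to0$, this fails for a distribution on the Berger sphere that satisfies all hypotheses of Cao's theorem.

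## 1 Introduction

A Fréchet mean of a distribution $\mu$ on a compact Riemannian manifold $(\mathcal M,d)$ is a minimizer $x^0_\star$ of
$$F^0_\mu(x)=\int d^2(x,y)\,\mathrm d\mu(y).$$
The integrand is singular on the cut locus. Varadhan's theorem approximates it uniformly by the smooth function $-2t\log K(t,x,y)$, where $K$ is the heat kernel. Minimizing the smoothed objective gives the diffusion means $x^t_\star$ of Eltzner et al. (2023).

For unique means, Cao (2026) proves that $x^t_\star\to x^0_\star$ as $t\to0$. Under a hypothesis on Hessians, the same paper proves a central limit theorem (CLT) for the empirical means $x_n^t$ around $x^t_\star$, uniformly in small $t$. To use $x^t_n$ for inference on the Fréchet mean, one also needs the size of the bias $d(x^t_\star,x^0_\star)$.

Two estimates are immediate when the Fréchet mean is nondegenerate. The quantitative form of Varadhan's theorem bounds the bias by $O(\sqrt{t\log(1/t)})$, which allows times slightly below $n^{-1}$. If the support of $\mu$ avoids the cut locus of $x^0_\star$, the bias is $O(t)$, which allows times $o(n^{-1/2})$. We show that the general answer lies strictly between these.

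### 1.1 Overview of the Main Results

- **A distribution-free inequality** (Theorem 3.1). For every $\mu$ and $t\le1$,
$$F^0_\mu(x^t_\star)-F^0_\mu(x^0_\star)\le C_{\mathcal M}\,t\,d(x^t_\star,x^0_\star)^{2/3}.$$
Growth of $F^0_\mu$ at order $p$ therefore gives a bias $O(t^{3/(3p-2)})$. For a fixed distribution with $p=2$, the bias is $o(t^{3/4})$ (Corollary 3.2).
- **Matching lower bounds** (Theorems 5.2 and 5.3). On a Berger sphere, three-point distributions attain the inequality up to a constant, at every small scale above $t^{3/4}$. The bound $o(t^{3/4})$ cannot be improved even under the hypotheses of Cao's uniform CLT.
- **The threshold $n^{-2/3}$** (Theorems 4.1 and 4.2). Let $t_n\to0$. Then $x_n^{t_n}$ satisfies the CLT of the Fréchet mean, for all compact manifolds and all distributions with a unique nondegenerate Fréchet mean, if and only if $t_n=O(n^{-2/3})$.

### 1.2 Related Works

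The convergence of diffusion means to Fréchet means is due to Eltzner et al. (2023, Theorem 4.7); see also Cao (2026, Proposition 3.1). Neither statement has a rate. For the CLT at $t=0$ see Hotz et al. (2024) and Nakabayashi (2026). Pal (2026) approaches it through the M-estimation theorem that we also use.

Lytchak and Huckemann (2025) use semiconcavity to prove that the cut locus of a Fréchet mean is a null set. Our Lemma B.3 is a quantitative statement of the same kind. It integrates second differences, as do the bracketing arguments of Cao and of Nakabayashi.

The representation of the heat kernel by an integral near midpoints goes back to Molchanov (1975). It was developed by Neel (2007) and Barilari et al. (2012). Barilari and Jendrej (2014) exhibit cut points where its phase is quartic. The scales $t^{1/4}$ and $t^{3/4}$ of such an integral are those of the critical Curie–Weiss model (Ellis and Newman, 1978). Lemma B.1 is an elementary fact familiar from the proof of the inequality of Fefferman and Phong (1978). Sakai (1981) studied the cut loci of Berger spheres, and Lemma 5.1 uses commuting operators as in Baudoin and Bonnefont (2009).

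The main new estimate is Proposition B.2. It controls the variation of the heat kernel at every pair of points, however degenerate, by a quantity whose $\mu$-integral is automatically small at a Fréchet mean.

## 2 Setup

Let $(\mathcal M,g)$ be a smooth, compact, connected $m$-dimensional Riemannian manifold without boundary, and let $K$ be the heat kernel of $\frac12\Delta_g$. Put $\mathbf K^0=d^2$. For $t>0$ define $\mathbf K^t$ and $L^t$ by
$$\mathbf K^t(x,y)=-2t\log K(t,x,y)=d^2(x,y)+mt\log(2\pi t)-2tL^t(x,y).\tag{2.1}$$
Let $F^t_\mu=\int\mathbf K^t(\cdot,y)\,\mathrm d\mu(y)$, and let $x^t_\star$ denote any minimizer. Write
$$\mathcal E_\mu(x)=F^0_\mu(x)-\min F^0_\mu .$$
For i.i.d. samples $\xi_1,\dots,\xi_n$ from $\mu$ with empirical measure $\mu_n$, let $x^t_n$ be a measurable minimizer of $F^t_n=F^t_{\mu_n}$.

**Definition 2.1.** The distribution $\mu$ is *regular* if $x^0_\star$ is unique and, for a positive definite $\Psi$,
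$$\mathcal E_\mu(\mathrm{Exp}_{x^0_\star}v)=\tfrac12\langle\Psi v,v\rangle+o(|v|^2).$$
It satisfies *condition (U)* if:

1. $\mu\ll\mathrm{vol}$, and $x^t_\star$ is unique for every $t\ge0$;
2. as $t\to0$, $\mathrm{Hess}\,F^t_\mu$ converges uniformly on a compact geodesically convex neighborhood $U$ of $x^0_\star$, with a positive definite limit at $x^0_\star$;
3. $y\mapsto\mathrm{Hess}_x\,d^2(\cdot,y)$ is $\mu$-integrable for each $x\in U$.

Condition (U) collects the hypotheses of the uniform CLT of Cao (2026, Theorem 5.5). It implies regularity.

## 3 Upper Bounds for the Bias

The first result assumes nothing about $\mu$. In particular, it applies to every empirical measure.

**Theorem 3.1.** *There is a constant $C_{\mathcal M}$ such that for every distribution $\mu$, every $t\in(0,1]$, and all choices of $x^0_\star$ and $x^t_\star$,*
$$\mathcal E_\mu(x^t_\star)\le C_{\mathcal M}\,t\,d(x^t_\star,x^0_\star)^{2/3}.\tag{3.1}$$

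**Corollary 3.2.** *Suppose $\mathcal E_\mu(x)\ge\kappa\,d(x,x^0_\star)^p$ for all $x$, where $\kappa>0$ and $p\ge2$. Then, for $t\le1$,*
$$d(x^t_\star,x^0_\star)\le(C_{\mathcal M}t/\kappa)^{3/(3p-2)}.\tag{3.2}$$
*If $p=2$ and $\mu$ is fixed, then $d(x^t_\star,x^0_\star)=o(t^{3/4})$ as $t\to0$.*

Every regular distribution satisfies the hypothesis with $p=2$. Larger values of $p$ allow smeary means.

## 4 Central Limit Theorems with Vanishing Time

**Theorem 4.1.** *Let $\mu$ be regular, and let $t_n\in[0,1]$ satisfy $t_n=O(n^{-2/3})$. Then*
$$\sqrt n\,\mathrm{Log}_{x^0_\star}(x^{t_n}_n)=2\Psi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\mathrm{Log}_{x^0_\star}(\xi_i)+o_{\mathbb P}(1).$$
*In particular, the left side converges weakly to $\mathcal N\big(0,\,4\Psi^{-1}\mathrm{Cov}(\mathrm{Log}_{x^0_\star}\xi_1)\Psi^{-1}\big)$.*

The condition on $t_n$ is necessary on the Berger sphere $\mathcal B$ of Section 5, even for distributions satisfying (U).

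**Theorem 4.2.** *Let $t_n\to0$ with $\limsup n^{2/3}t_n=\infty$. There is a distribution on $\mathcal B$ satisfying (U) for which $\sqrt n\,d(x_n^{t_n},x^0_\star)\to\infty$ in probability along a subsequence.*

## 5 Examples

### 5.1 The Berger Sphere

Let $Z$ generate the action $x\mapsto e^{i\phi}x$ on $\mathbb S^3\subset\mathbb C^2$. Let $\mathcal B$ be $\mathbb S^3$ with the round metric scaled in the direction of $Z$ so that $|Z|^2=\frac12$. This is a left-invariant metric on $SU(2)$, with identity $o=(1,0)$. Define $\rho=\rho(x,y)\ge0$, $\alpha=\alpha(x,y)$ and a function $H=H_{x,y}$ on $\mathbb R$ by
$$y_1\bar x_1+y_2\bar x_2=-\rho e^{i\alpha},\qquad H(\phi)=q(\rho\cos\phi)+(\phi-\alpha)^2,\qquad q(u)=\arccos^2(-u).$$

**Lemma 5.1.** *For $0<\rho<1$,*
$$K(t,x,y)=(2\pi t)^{-2}\int_{\mathbb R}a_t(\rho\cos\phi)\,e^{-H(\phi)/2t}\,\mathrm d\phi,\qquad d^2(x,y)=\min H.\tag{5.1}$$
*The functions $a_t$ are smooth and positive. As $t\to0$ they converge in $C^\infty_{\rm loc}(-1,1)$ to a positive function.*

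With $\vartheta=\arccos(-u)$ we have $q'(u)=2\vartheta/\sin\vartheta$, which is positive and increases to infinity. Hence there is a unique $\rho_0\in(0,1)$ with $\rho_0q'(\rho_0)=2$. At $(\rho,\alpha)=(\rho_0,0)$ the minimum of $H$ is quartic. Both examples put mass of order at most $r^{2/3}$ within distance $O(r)$ of such cut points of $o$.

### 5.2 Three Atoms

**Theorem 5.2.** *There are $c,C>0$ and $r_0,\tau_0\in(0,1)$ with the following property. For all $0<r\le r_0$ and $0<t\le\tau_0r^{4/3}$ there is a distribution $\mu$ on three points of $\mathcal B$ such that:*

1. *$\mathcal E_\mu(x)\ge c\,t\,r^{-4/3}d(x,x^0_\star)^2$ for all $x$;*
2. *$\mathcal E_\mu(x)\ge c\,d(x,x^0_\star)^2$ whenever $d(x,x^0_\star)\ge Cr$;*
3. *every diffusion $t$-mean satisfies $d(x^t_\star,x^0_\star)\ge cr$.*

Items 1 and 3 reverse (3.1) up to a constant, and together with (3.1) they give $d(x^t_\star,x^0_\star)\asymp r$. For $p\ge2$, take $t=\tau_0r^{p-2/3}$. Items 1 and 2 then give growth of order $p$ with $\kappa$ independent of $t$. Thus the order in (3.2) is attained for every $p$ and every small $t$.

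### 5.3 A Single Density

**Theorem 5.3.** *Let $s_j\to0$ and $\epsilon_j\to0$ be positive sequences. There is a distribution on $\mathcal B$ satisfying (U) such that*
$$d(x^{s_j}_\star,x^0_\star)\ge\epsilon_j\,s_j^{3/4}\quad\text{for infinitely many }j.$$
*Moreover, for some $\kappa>0$, we have $F^t_\mu(x)-\min F^t_\mu\ge\kappa\,d(x,x^t_\star)^2$ for all $x$ and all small $t$.*

**Remark 5.4.** Since $\mathbf K^t$ is additive on products, the lower bounds extend to $\mathcal B\times\mathbb T^{m-3}$ for all $m\ge3$. On each circle factor, use a point mass for Theorem 5.2. For Theorem 5.3, use the density $(2+\cos u)/4\pi$ of Cao (2026, Section 6.3).

## 6 Discussion

Uniform convergence of Hessians controls the fluctuations of diffusion means, but it does not improve the worst-case order of their bias. A regular Fréchet function tolerates mass almost $r^{2/3}$ at distance $r$ from a quartic cut point. At time $t\asymp r^{4/3}$, smoothing changes the gradient contributed by each such point by $r^{1/3}$. The mean then moves by almost $r\asymp t^{3/4}$. Theorem 3.1 shows that no cut locus produces a larger effect.

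Our sharpness statements concern the worst case over manifolds of a given dimension $m\ge3$. A particular manifold may have a better rate, and we prove no lower bound for surfaces.

## Appendix A Notations

The letters $c,C$ stand for positive constants that depend only on $\mathcal M$, unless a subscript indicates otherwise. We put $T=1+\mathrm{diam}(\mathcal M)^{4/3}$. The closed set $\{(x,y):y\in\mathrm{Cut}_x\}$ is denoted by $\mathrm{Cut}$. The Lebesgue measure of a set $E$ in a tangent space is $|E|$.

## Appendix B Technical Results from Riemannian Geometry

### B.1 Known Estimates

**(F1)** For $0<t\le T$, we have $-C\le L^t\le C\log(2+1/t)$ (Hsu, 2002, Theorem 5.3.4).

**(F2)** Uniformly on compact sets disjoint from $\mathrm{Cut}$, we have $L^t=L^0+O(t)$ with $L^0$ smooth (Hsu, 2002, Theorem 5.1.1). On such sets $\nabla_x^k\mathbf K^t=\nabla^k_x\mathbf K^0+O(t)$ for $k=1,2$ (Neel, 2007, Lemma 2.2).

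**(F3)** The functions $\mathbf K^t$, $0\le t\le1$, are uniformly Lipschitz (Chen et al., 2023, Theorem 2.1).

**(F4)** If $\mathrm{Exp}_xw=z$ and $|w|=d(x,z)$, then for all $v\in T_x\mathcal M$,
$$d^2(\mathrm{Exp}_xv,z)\le d^2(x,z)-2\langle v,w\rangle+C|v|^2.$$
This is the semiconcavity of $d^2$ (see Lytchak and Huckemann, 2025, Section 3). Adding the inequalities for $\pm v$ at $x^0_\star$ and integrating gives $\mathcal E_\mu(x)\le Cd(x,x^0_\star)^2$.

**(F5)** Every Fréchet mean satisfies $\mu(\mathrm{Cut}_{x^0_\star})=0$ (Lytchak and Huckemann, 2025, Theorem 1.4).

### B.2 The Midpoint Integral

The function
$$h_{x,y}(z)=d^2(x,z)+d^2(z,y)-\tfrac12d^2(x,y)$$
is nonnegative. Its zeros, which we call *midpoints*, are the midpoints of the minimizing geodesics from $x$ to $y$. No midpoint lies in $\mathrm{Cut}_x\cup\mathrm{Cut}_y$. By compactness there is $\eta_0>0$ such that $z\notin\mathrm{Cut}_x\cup\mathrm{Cut}_y$ throughout $\Omega=\{(x,y,z):h_{x,y}(z)\le\eta_0\}$.

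Fix $R\in(0,1)$, with $2R$ below the injectivity radius, such that $(x',y,z)\in\Omega$ whenever $h_{x,y}(z_0)=0$, $d(x,x')\le R$ and $d(z,z_0)\le2R$. On this set all derivatives of $d^2(x',z)$ and $d^2(z,y)$ are uniformly bounded.

Let $a$ be a smooth positive function on $\mathcal M^3$ that equals $(2/\pi)^{m/2}e^{L^0(x,z)+L^0(z,y)}$ on $\Omega$. In the identity $K(t,x,y)=\int K(\frac t2,x,z)K(\frac t2,z,y)\,\mathrm dz$, apply (F2) on $\Omega$. By (F1), the complement of $\Omega$ has exponentially small relative weight. Hence, uniformly in $x,y$ as $t\to0$,
$$L^t(x,y)=\log I^t(x,y)+O(t),\qquad I^t(x,y)=t^{-m/2}\int_{\mathcal M}a(x,y,z)\,e^{-h_{x,y}(z)/t}\,\mathrm dz.\tag{B.1}$$

There is $\Lambda\ge1$ such that, if $h_{x,y}(z_0)=0$ and $d(x,x')\le R$, then
$$h_{x',y}(z)\ge h_{x,y}(z)-\Lambda\,d(x,x')\,d(z,z_0)\quad\text{for all }z.\tag{B.2}$$
Indeed, with $f=d^2(x',\cdot)-d^2(x,\cdot)$ we have $h_{x',y}=h_{x,y}+f-f(z_0)+h_{x',y}(z_0)$, and the last term is nonnegative. The gradient of $f$ is $O(d(x,x'))$ within distance $R$ of $z_0$, and $f$ itself is $O(d(x,x'))$ everywhere.

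**Lemma B.1.** *Let $h\ge0$ be a $C^4$ function on $\{|w|\le R\}\subset\mathbb R^m$ with $h(0)=0$. Let $A$ and $P$ be its quadratic and cubic Taylor terms at $0$. Then*
$$|P(w)|\le C_0\sqrt{A(w)}\,|w|^2,\qquad\big|\sqrt{h(w)}-\sqrt{A(w)}\big|\le C_0|w|^2,\tag{B.3}$$
*where $C_0$ depends only on $R$ and a bound for $\|h\|_{C^4}$.*

*Proof.* Choose $B$ with $|h-A-P|\le B|w|^4$ and $A(w)\le BR^2|w|^2$. For a unit vector $v$ and $0<u\le R$, the inequalities $h(\pm uv)\ge0$ give $|P(v)|\le A(v)/u+Bu$. The infimum over $u$ is $2\sqrt{BA(v)}$, which proves the first bound.

With $Q=\sqrt B|w|^2$, it follows that $|h-A|\le2Q\sqrt A+Q^2$. Thus $h\le(\sqrt A+Q)^2$, and $h\ge(\sqrt A-3Q)^2$ whenever $\sqrt A\ge3Q$. ∎

We apply the lemma to $h_{x,y}$ in normal coordinates at a midpoint $z_0$, representing each $z\in\mathcal M$ by a minimizing vector. Then $|z|=d(z,z_0)$. After enlarging $C_0$, the second bound in (B.3) holds for all $z\in\mathcal M$. The volume density is bounded above everywhere and bounded below on $|z|\le2R$.

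### B.3 A Comparison Estimate for the Logarithmic Heat Kernel

For $0<s\le T$ define
$$X_s(x,y)=s^{-1/4}\max\big\{d(z,z_0):\ h_{x,y}(z_0)=0,\ \ h_{x,y}(z)\le2\Lambda s^{3/4}d(z,z_0)\big\}.$$
This function is upper semicontinuous in $(x,y)$. Since $h_{x,y}(z)\le Cd(z,z_0)^2$, we have
$$X_s\ge c\sqrt s.\tag{B.4}$$

**Proposition B.2.** *If $0<t\le s\le T$ and $d(x,x')\le s^{3/4}$, then for every $y$,*
$$|L^t(x',y)-L^s(x,y)|\le C\log(es/t)\,\log\big(1+X_s(x,y)\big).$$

*Proof.* If $s$ is bounded away from zero, use (F1) and (B.4). So let $s$ be small. By (B.1) and (B.4), we may replace $L$ by $\log I$.

Write $\epsilon=s^{1/4}$, $X=X_s(x,y)$, $h=h_{x,y}$ and $\tilde h=h_{x',y}$. Choose zeros $z_0$ of $h$ and $z_1$ of $\tilde h$. Use normal coordinates at $z_0$, and let $A,P$ be the Taylor terms of $h$. The definition of $X$ and (B.2) give
$$h(z)\ge2\epsilon^3|z|\quad\text{and}\quad\tilde h(z)\ge\epsilon^3|z|\qquad\text{for }|z|>X\epsilon.\tag{B.5}$$
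In particular $|z_1|\le X\epsilon$.

*Step 1: a bound for all $X$.* Let $E=\{v:|v|\le\epsilon,\ A(v)\le s\}$. Suppose $\tilde h(z)\le us$ with $u\ge1$. Then (B.5), (B.2) and (B.3) give, in turn,
$$|z|\le(X+u)\epsilon,\qquad h(z)\le C(X+u)s,\qquad\sqrt{A(z)}\le C(X+u)^2\sqrt s.$$
So $\{\tilde h\le us\}\subset C(X+u)^2E$, and we may sum over integers $u$. On the other hand, (B.3) gives $h\le Ct'$ on $\sqrt{t'/s}\,E$ for every $0<t'\le s$. Therefore
$$\int e^{-\tilde h/2s}\le C(1+X)^{2m}|E|,\qquad\int e^{-h/t'}\ge c\,(t'/s)^{m/2}|E|.\tag{B.6}$$

If $h(z)\le us$, then $d(z,z_1)\le(2X+u)\epsilon$ by (B.5). The same argument therefore proves (B.6) with $h$ and $\tilde h$ exchanged and $E$ defined from $\tilde h$ at $z_1$. The two versions give
$$c(1+X)^{-2m}\le\frac{I^t(x',y)}{I^s(x,y)}\le C(s/t)^{m/2}(1+X)^{2m}.$$
This proves the claim when $X\ge X_0$, for any fixed $X_0>0$. From now on let $X\le X_0$, with $X_0\le1$ sufficiently small.

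*Step 2: comparison of Hessians.* On the sphere $|z|=X\epsilon$, continuity, (B.5) and (B.3) give
$$\sqrt{A(z)}\ge\epsilon^2(\sqrt{2X}-C_0X^2)\ge\epsilon^2\sqrt X.$$
By homogeneity and (B.3), for all $v$,
$$|v|^2\le XA(v)/\epsilon^2,\qquad|P(v)|\le C_0XA(v)^{3/2}/\epsilon^2.\tag{B.7}$$
By (B.2) we have $h(z_1)\le\Lambda Xs$, so $A(z_1)\le Cs$ by (B.3). Polarizing the second bound of (B.7) in the norm $\sqrt A$ gives $|D^3h(0)[z_1,v,v]|\le CXA(v)$.

Let $\tilde A$ be the quadratic Taylor term of $\tilde h$ at $z_1$, in the same coordinates. Since $\|D^2(\tilde h-h)\|\le C\epsilon^3$ near $z_0$,
$$|\tilde A(v)-A(v)|\le CXA(v)+C(|z_1|^2+\epsilon^3)|v|^2\le CXA(v).\tag{B.8}$$
In particular $|v|^2\le2X\tilde A(v)/\epsilon^2$.

*Step 3: Laplace's method.* Put $\beta=c_1/\sqrt X$, and consider $z=z_1+w$ with $|w|\le\beta\epsilon$. On this ball $|w|^2\le c_1(2\tilde A(w))^{1/2}$. Fix $c_1$ so small that $C_0|w|^2\le\frac12\tilde A(w)^{1/2}$ there and, using (B.4), $\beta\epsilon\le R$. Take $X_0$ so small that $\beta\ge2$.

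Lemma B.1, applied to $\tilde h$ at $z_1$, gives $\tilde h\ge\tilde A/4$ and $|\tilde h-\tilde A|\le CX\tilde A^{3/2}/\sqrt s$ on the ball. Since $t\le s$,
$$\big|e^{-\tilde h/t}-e^{-\tilde A/t}\big|\le CX(\tilde A/t)^{3/2}e^{-\tilde A/4t}.$$
The product of $a(x',y,z)$ and the volume density is $a(x,y,z_0)+O(\epsilon^3+X\epsilon+|w|)$. This error is $O\big(X+X(\tilde A/t)^{1/2}\big)$, because $|w|\le\epsilon(2X\tilde A/t)^{1/2}$ and $\epsilon\le C\sqrt X$.

Outside the ball we have $|z|>\beta\epsilon/2$, so $\tilde h\ge\beta s/2$ by (B.5). Hence $e^{-\tilde h/t}\le e^{-\beta s/4t}e^{-\tilde h/2s}$. By (B.6) and $|E|\le Cs^{m/2}(\det A)^{-1/2}$, this region contributes to $I^t(x',y)$ at most
$$C(s/t)^{m/2}e^{-\beta s/4t}(\det A)^{-1/2}\le CX(\det A)^{-1/2}.$$
The tail of $t^{-m/2}\int e^{-\tilde A/t}$ is also $O(X(\det A)^{-1/2})$, since $\tilde A\ge\beta^2s/2$ outside the ball. Integrating and using (B.8),
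$$I^t(x',y)=\pi^{m/2}a(x,y,z_0)(\det A)^{-1/2}\big(1+O(X)\big).$$
This also applies with $(x',t)=(x,s)$. Taking logarithms finishes the proof. ∎

### B.4 Integrated Estimates

**Lemma B.3.** *For every $\mu$, $x$ and $s\le T$,*
$$\int X_s(x,y)\,\mathrm d\mu(y)\le C\big(\sqrt s+\mathcal E_\mu(x)/s\big).$$

*Proof.* Let $z_0$ be a midpoint and $z\in\mathcal M$. Let $w_0,w\in T_x\mathcal M$ be minimizing vectors from $x$ to $z_0,z$. From $\frac12d^2(x',y)\le d^2(x',z)+d^2(z,y)$ and (F4),
$$\tfrac12d^2(\mathrm{Exp}_xv,y)\le\tfrac12d^2(x,y)+h_{x,y}(z)-2\langle v,w\rangle+C|v|^2.$$
Add the same inequality for $(-v,z_0)$, and use both signs of $v$. This gives
$$2|\langle v,w-w_0\rangle|-h_{x,y}(z)\le D_v(y),$$
where
$$D_v(y)=d^2(x,y)-\tfrac12d^2(\mathrm{Exp}_xv,y)-\tfrac12d^2(\mathrm{Exp}_x(-v),y)+2C|v|^2.$$
Taking $z=z_0$ shows $D_v\ge0$. Also $\int D_v\,\mathrm d\mu\le\mathcal E_\mu(x)+2C|v|^2$.

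Fix an orthonormal basis $(e_i)$ of $T_x\mathcal M$. The exponential map is uniformly Lipschitz on bounded sets, so $d(z,z_0)\le C_1\max_i|\langle e_i,w-w_0\rangle|$. Put $r=2\Lambda s^{3/4}$ and $v_i=C_1re_i$. If $h_{x,y}(z)\le r\,d(z,z_0)$, we obtain $r\,d(z,z_0)\le\sum_iD_{v_i}(y)$. Thus $2\Lambda sX_s(x,y)\le\sum_iD_{v_i}(y)$. Integrate in $y$. ∎

For a Fréchet mean $x^0_\star$ of $\mu$, define
$$\omega_s(y)=\sup\left\{\frac{|L^t(x',y)-L^s(x^0_\star,y)|}{\log(es/t)}:\ 0<t\le s,\ d(x',x^0_\star)\le s^{3/4}\right\}.$$
Let $\nu$ be any distribution, let $0\le t\le s$, and let $x',x''$ lie within $s^{3/4}$ of $x^0_\star$. By (2.1) and $t\log(es/t)\le s$,
$$\big|(F^t_\nu-F^0_\nu)(x')-(F^t_\nu-F^0_\nu)(x'')\big|\le4s\int\omega_s\,\mathrm d\nu.\tag{B.9}$$

**Lemma B.4.** *As $s\to0$, $\int\omega_s\,\mathrm d\mu=o(\sqrt s)$.*

*Proof.* Write $X_s=X_s(x^0_\star,\cdot)$. By (F5) we may restrict to $y\notin\mathrm{Cut}_{x^0_\star}$. For such $y$ the midpoint is unique, and $\omega_s(y)=O_y(s^{3/4})$ by (F2). Let $\lambda(y)$ be the least eigenvalue of $A$ at the midpoint.

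For any $\lambda'>\lambda$, consider the point at distance $2\Lambda s^{3/4}/\lambda'$ from the midpoint along a corresponding eigenvector. For small $s$ it is admissible in the definition of $X_s$. Hence
$$\Theta:=\liminf_{k\to\infty}\sqrt k\,X_{1/k}\ge2\Lambda/\lambda.$$
By Lemma B.3 and Fatou's lemma, $\Theta$ is $\mu$-integrable.

At a point attaining the maximum in $X_s$, (B.3) gives $\sqrt{\lambda X_s}\le s^{1/4}(\sqrt{2\Lambda}+C_0X_s^{3/2})$. On $\{X_s\le N\}$, Proposition B.2 therefore gives $\omega_s\le CX_s\le C_N\sqrt s\,\Theta$. By dominated convergence, this set contributes $o(\sqrt s)$.

On $\{X_s>N\}$ we have $\omega_s\le CX_s\log(1+N)/N$. By Lemma B.3, this set contributes at most $C\sqrt s\log(1+N)/N$. Let $N\to\infty$. ∎

## Appendix C Background on Empirical Process Theory

Fix $t\in[0,1]$ and $x_*\in\mathcal M$, and put $G_n(x)=(F^t_n-F^t_\mu)(x)-(F^t_n-F^t_\mu)(x_*)$. By (F3) and the maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35),
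$$\mathbb E\sup_{d(x,x_*)\le u}|G_n(x)|\le Cu/\sqrt n.$$
For $\kappa>0$ let $W_n=n\sup_x\big(|G_n(x)|-\frac\kappa2d(x,x_*)^2\big)$. Markov's inequality on the shells of radii $2^j/\sqrt n$ gives
$$\mathbb P(W_n>b)\le\frac Cb+\sum_{j\ge1}\frac{C2^j}{b+\kappa4^j/8}.$$
The right side tends to $0$ as $b\to\infty$. Hence
$$|G_n(x)|\le\tfrac\kappa2d(x,x_*)^2+W_n/n\quad\text{for all }x,\tag{C.1}$$
with $W_n$ tight uniformly in $n$, $t$ and $x_*$.

**Theorem C.1** (van der Vaart, 1998, Theorem 5.23). *Let $f_\theta(y)$ be uniformly Lipschitz in $\theta$ on a neighborhood of $0\in\mathbb R^m$, and differentiable at $0$ for $\mu$-almost every $y$, with gradient $\dot f(y)$. Suppose $\mu f_\theta=\mu f_0+\frac12\langle\Psi\theta,\theta\rangle+o(|\theta|^2)$ with $\Psi$ positive definite. If $\theta_n\to0$ in probability and $\mu_nf_{\theta_n}\le\inf_\theta\mu_nf_\theta+o_{\mathbb P}(1/n)$, then*
$$\sqrt n\,\theta_n=-\Psi^{-1}n^{-1/2}\sum_{i=1}^n\dot f(\xi_i)+o_{\mathbb P}(1).$$

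## Appendix D Proofs

### D.1 Proofs of Section 3

*Proof of Theorem 3.1.* Put $\ell^t(x)=\int L^t(x,y)\,\mathrm d\mu(y)$. Suppose $\mathcal E_\mu(x)\le s^{3/2}$, $d(x,x')\le s^{3/4}$ and $0<t'\le s\le T$. Proposition B.2 and Lemma B.3 give
$$|\ell^{t'}(x')-\ell^s(x)|\le C\sqrt s\,\log(es/t').\tag{D.1}$$
Summing over dyadic times, with $x'=x$, yields
$$|\ell^\sigma(x)-\ell^S(x)|\le C\sqrt S\qquad\text{if }\mathcal E_\mu(x)\le\sigma^{3/2}\text{ and }0<\sigma\le S\le T.\tag{D.2}$$

Now let $r=d(x^t_\star,x^0_\star)$ and $\sigma=\mathcal E_\mu(x^t_\star)^{2/3}$. By (F4), $\sigma\le Cr^{4/3}$. If $\sigma\le C't$ for a constant $C'$, then $\mathcal E_\mu(x^t_\star)=\sigma\sqrt\sigma\le Ctr^{2/3}$, as required.

So assume $\sigma>t$, and put $S=\max(\sigma,r^{4/3})\le Cr^{4/3}$. Compare successively
$$\ell^t(x^t_\star),\quad\ell^\sigma(x^t_\star),\quad\ell^S(x^t_\star),\quad\ell^S(x^0_\star),\quad\ell^t(x^0_\star).$$
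Use (D.1) for the first and third steps, and (D.2) for the second and fourth. Since $x^t_\star$ minimizes $F^t_\mu$, (2.1) gives
$$\sigma^{3/2}\le2t\big(\ell^t(x^t_\star)-\ell^t(x^0_\star)\big)\le Ct\sqrt\sigma\log(e\sigma/t)+Ctr^{2/3}.$$
If the second term on the right is the larger one, (3.1) follows. Otherwise $\sigma/t\le2C\log(e\sigma/t)$. Then $\sigma\le C't$, which is the case already treated. ∎

*Proof of Corollary 3.2.* The bound (3.2) follows at once from (3.1). Let $p=2$. For a fixed $B\ge1$ and $s=Bt$, we have $d(x^t_\star,x^0_\star)\le s^{3/4}$. By (B.9) and Lemma B.4,
$$\kappa\,d(x^t_\star,x^0_\star)^2\le\mathcal E_\mu(x^t_\star)\le4s\int\omega_s\,\mathrm d\mu=o(t^{3/2}).\qquad∎$$

### D.2 Proofs of Section 4

*Proof of Theorem 4.1.* By regularity and compactness, $\mathcal E_\mu\ge\kappa\,d(\cdot,x^0_\star)^2$ for some $\kappa>0$. Put $u_n=d(x^{t_n}_n,x^0_\star)$ and $v_n=d(x^0_n,x^0_\star)$. At time $0$, (C.1) gives $v_n=O_{\mathbb P}(n^{-1/2})$. Combined with Theorem 3.1 for $\mu_n$, it also gives
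$$\tfrac\kappa2u_n^2\le Ct_n(u_n+v_n)^{2/3}+W_n/n.$$
Hence $u_n=O_{\mathbb P}(n^{-1/2}+t_n^{3/4})=O_{\mathbb P}(n^{-1/2})$.

Given $\epsilon>0$, choose $B$ so that $s=Bn^{-2/3}\ge t_n$ and $\mathbb P(u_n,v_n\le s^{3/4})\ge1-\epsilon$ for all $n$. On this event, (B.9) gives
$$F^0_n(x_n^{t_n})-\min F^0_n\le4s\int\omega_s\,\mathrm d\mu_n.$$
By Lemma B.4 the right side has expectation $o(s^{3/2})=o(1/n)$. So $x_n^{t_n}$ minimizes $F^0_n$ up to $o_{\mathbb P}(1/n)$.

Apply Theorem C.1 to $f_\theta(y)=d^2(\mathrm{Exp}_{x^0_\star}\theta,y)$. By (F5), $\dot f=-2\mathrm{Log}_{x^0_\star}$ exists $\mu$-almost everywhere. It has mean zero, because $x^0_\star$ minimizes $F^0_\mu$. ∎

*Proof of Theorem 4.2.* Pass to a subsequence on which $b_n=\sqrt n\,t_n^{3/4}\to\infty$. Apply Theorem 5.3 to the times $t_n$, with $\epsilon_n=b_n^{-1/2}$. Along a further subsequence,
$$\sqrt n\,d(x^{t_n}_\star,x^0_\star)\ge b_n^{1/2}\to\infty.$$
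The growth bound of Theorem 5.3 and (C.1) give $d(x^{t_n}_n,x^{t_n}_\star)=O_{\mathbb P}(n^{-1/2})$. The triangle inequality finishes the proof. ∎

### D.3 Proofs of Section 5

*Proof of Lemma 5.1.* The Laplacian of $\mathcal B$ is $\Delta_{\mathbb S^3}+Z^2$, and the two summands commute. Its volume measure is $2^{-1/2}$ times the round one. Therefore
$$K(t,x,y)=\sqrt2\int_{\mathbb R}k_t(x,e^{i\psi}y)\,(2\pi t)^{-1/2}e^{-\psi^2/2t}\,\mathrm d\psi,$$
where $k_t$ is the round heat kernel. At round distance $\vartheta$, the classical formula is
$$k_t=e^{t/2}(2\pi t)^{-3/2}\sum_{j\in\mathbb Z}\frac{\vartheta+2\pi j}{\sin\vartheta}e^{-(\vartheta+2\pi j)^2/2t}.$$
Here $\cos\vartheta=-\rho\cos\phi$ with $\phi=\alpha+\psi$. Factoring out $e^{-\vartheta^2/2t}$ gives the integral in (5.1), with $a_t\to\sqrt2\,\vartheta/\sin\vartheta$. Varadhan's theorem gives $d^2=\min H$. ∎

From now on $(\rho,\alpha)$ lies in a small fixed neighborhood of $(\rho_0,0)$, and $t\le1$. We have
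$$\tfrac12H'(\phi)=\phi\big(1-N_\rho(\phi)\big)-\alpha,\qquad N_\rho(\phi)=\tfrac12\rho\,q'(\rho\cos\phi)\frac{\sin\phi}\phi.$$
The function $N_\rho$ is even and strictly decreasing on $[0,\pi]$. It satisfies $|N_\rho(\phi)|\le N_\rho(0)|\sin\phi/\phi|$ and $|N_\rho-N_{\rho_0}|\le C|\rho-\rho_0|$. Since $N_{\rho_0}(0)=1$, we get $1-N_{\rho_0}(\phi)=\gamma\phi^2+O(\phi^4)$ with $\gamma>0$, and
$$c\min(\phi^2,1)-C|\rho-\rho_0|\le1-N_\rho(\phi)\le C\phi^2+C|\rho-\rho_0|.\tag{D.3}$$
Put $D=|\alpha|^{4/3}+|\rho-\rho_0|^2$. Integration and Young's inequality give
$$c\min(\phi^4,\phi^2)-CD\le H(\phi)-H(0)\le C\phi^4+CD.\tag{D.4}$$

Fix a sufficiently small closed convex ball $U$ about $o$. By (F2) there is $t_1\in(0,1]$ with $g\le\mathrm{Hess}_x\mathbf K^t\le Cg$ on $U\times U$ for $0\le t\le t_1$.

*Proof of Theorem 5.2.* We construct a Fréchet function with two wells whose order is reversed by smoothing.

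*Step 1: the model.* For $b\in(\frac12,1)$ and small $\eta\ge0$, let
$$f_v(u)=(u-v)^2-\tfrac32|u|^{4/3}-\tfrac32\eta|u-b|^{4/3},\qquad G(u)=\log|u|+\eta\log|u-b|.$$
For $\eta=v=0$ the global minimizers of $f_v$ are $\pm1$, and both are nondegenerate. For small $\eta$ and $v$ they continue to nondegenerate local minimizers $u_\pm$, the only candidates for the global minimum. The gap $f_v(u_+)-f_v(u_-)$ has $v$-derivative $-2(u_+-u_-)$, which is close to $-4$. So it vanishes at some small $v_0$. Take $u_\pm$ at $v=v_0$.

The function $|u-b|^{4/3}$ and its first derivative are bounded on $[-2,2]$ uniformly in $b$. Hence $|v_0|+|u_\pm\mp1|\le C\eta$, with $C$ independent of $b$, once $\eta$ is small depending on $b$. It follows that
$$\Gamma:=G(u_-)-G(u_+)\ge\eta\Big(\log\frac{1+b}{1-b}-C\Big).$$
Fix $b$ close to $1$, and then $\eta>0$ small, so that $\Gamma>0$ and $u_\pm\notin\{0,b\}$.

*Step 2: the distribution.* Let $\zeta_1=(-\rho_0,\sqrt{1-\rho_0^2})$ and $\zeta_2=e^{-irb}\zeta_1$. Then $\rho(\cdot,\zeta_2)=\rho(\cdot,\zeta_1)$ and $\alpha(\cdot,\zeta_2)=\alpha(\cdot,\zeta_1)-rb$. The vector $\mathbf n=\mathrm{grad}_o\,\alpha(\cdot,\zeta_1)$ is nonzero, since $Z_x\alpha=-1$. For $v$ near $v_0$ put
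$$w=\gamma^{1/3}|\mathbf n|^{-2}r^{2/3},\qquad Q(x)=wH_{x,\zeta_1}(0)+\eta wH_{x,\zeta_2}(0),$$
$$x_v=\mathrm{Exp}_o\big(rv\,\mathbf n/|\mathbf n|^2\big),\qquad\zeta_0=\mathrm{Exp}_{x_v}\big(\tfrac12\mathrm{grad}_{x_v}Q\big).$$
We use $\mu=\delta_{\zeta_0}+w\delta_{\zeta_1}+\eta w\delta_{\zeta_2}$. Normalizing it changes only the constants.

Since $\|Q\|_{C^2(U)}=O(w)$, the function $S=d^2(\cdot,\zeta_0)+Q$ is uniformly strongly convex on $U$. Its critical point is $x_v$. Its Hessian is $2g+o(1)$ within distance $O(r)$ of $o$.

*Step 3: rescaling.* Below, limits are taken as $r\to0$ and $t/r^{4/3}\to0$, and they are uniform in $v$. Write $x=\mathrm{Exp}_o(r\chi)$ and $u=\langle\mathbf n,\chi\rangle$. Let $\chi^\perp$ be the component of $\chi$ orthogonal to $\mathbf n$. In $C^\infty_{\rm loc}$, jointly in $(\chi,\varphi)$,
$$r^{-4/3}\big(H_{x,\zeta_1}(r^{1/3}\varphi)-H_{x,\zeta_1}(0)\big)\to\tfrac\gamma2\varphi^4-2u\varphi.$$
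For bounded $\chi$, the left side is at least $c\min(\varphi^4,\varphi^2)-C$ by (D.4). The limit has minimum $-\frac32\gamma^{-1/3}|u|^{4/3}$. For $u\ne0$ its minimizer is unique, and the second derivative there is $6\gamma^{1/3}|u|^{2/3}$. The same holds for $\zeta_2$ with $u-b$ in place of $u$. Consequently
$$r^{-2}\big(F^0_\mu(x)-S(x_v)\big)\to|\chi^\perp|^2+|\mathbf n|^{-2}f_v(u)\tag{D.5}$$
locally uniformly. By the implicit function theorem, the convergence is in $C^2_{\rm loc}$ on $\{u\ne0,b\}$.

On compact subsets of that set, Laplace's method in (5.1), with small parameter $t/r^{4/3}$, gives
$$L^t(x,\zeta_1)=c_0-\tfrac13\log(r|u|)+o(1),\qquad L^t(x,\zeta_2)=c_0-\tfrac13\log(r|u-b|)+o(1),$$
for a real constant $c_0$. By (F2), $L^t(x,\zeta_0)$ varies by $O(r)=o(w)$. Thus, for a number $c_*$ independent of $x$,
$$F^t_\mu(x)-F^0_\mu(x)=c_*+\tfrac23tw\big(G(u)+o(1)\big).\tag{D.6}$$

*Step 4: choice of $v$.* In the variable $\chi$, fix small closed balls $B_\pm\subset\{u\ne0,b\}$ about $u_\pm\mathbf n/|\mathbf n|^2$. Choose them so that the limit in (D.5) is strongly convex on each, and $\min_{B_-}G-\max_{B_+}G\ge\frac34\Gamma$.

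The quantity $r^{-2}(\min_{B_+}F^0_\mu-\min_{B_-}F^0_\mu)$ is continuous in $v$. Near $v_0$ it converges uniformly to a strictly decreasing function that vanishes at $v_0$. Since $tw/r^2\to0$, we can choose $v=v_0+o(1)$ with
$$\min_{B_+}F^0_\mu-\min_{B_-}F^0_\mu=\tfrac13tw\Gamma.\tag{D.7}$$

Let $x^0$ minimize $F^0_\mu$ on $B_-$. In the variable $\chi$, it tends to the center of $B_-$. We claim that $F^0_\mu(x)-F^0_\mu(x^0)\ge c\,d(x,x^0)^2$ outside $B_+$.

- On $B_-$ this follows from strong convexity.
- On $U\cap\{|\chi|\ge R_1\}$, (D.4) gives $F^0_\mu(x)\ge S(x_v)+c\,d(x,x_v)^2-Cr^{2/3}d(x,o)^{4/3}$. Also $F^0_\mu(x^0)\le S(x_v)+Cr^2$. The claim follows for a large fixed $R_1$.
- On $\{|\chi|\le R_1\}\setminus(B_+\cup B_-)$ it follows from (D.5).
- Outside $U$ it follows from the uniform convergence $F^0_\mu\to d^2(\cdot,o)$.

On $B_+$ we have $d(x,x^0)\asymp r$, and by (D.7) the difference is at least $c\,tr^{2/3}$. Hence $x^0=x^0_\star$, and items 1 and 2 hold.

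Finally, (D.6) and (D.7) give
$$\min_{B_-}F^t_\mu-\min_{B_+}F^t_\mu\ge tw\big(\Gamma/6-o(1)\big)>0.$$
So no diffusion $t$-mean lies in $B_-$, which proves item 3. ∎

Theorem 5.3 requires Hessian bounds that are uniform in $t$. Let $p_t(\phi)$ be the probability density proportional to the integrand in (5.1), and let $M_t(\rho,\alpha)$ be its mean. Then $M_t$ is odd in $\alpha$, and
$$\partial_\alpha\mathbf K^t=2\alpha-2M_t,\qquad\partial_\alpha M_t=\mathrm{Var}_{p_t}(\phi)/t\ge0.$$
Put $\hat H=H-2t\log a_t(\rho\cos\phi)$. The second derivatives of $\mathbf K^t$ in $(\rho,\alpha)$ equal
$$\mathbb E_{p_t}\partial_i\partial_j\hat H-\mathrm{Cov}_{p_t}(\partial_i\hat H,\partial_j\hat H)/2t.$$
Each $\partial_i\partial_j\hat H$ is bounded, and each $\partial_i\hat H$ is uniformly Lipschitz in $\phi$. The first derivatives of $\mathbf K^t$ are bounded as well. Hence
$$\|\mathrm{Hess}_x\mathbf K^t(x,y)\|\le C(1+\partial_\alpha M_t).\tag{D.8}$$

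**Lemma D.1.** *For $\alpha>0$, the function $H$ has a unique minimizer $\phi_*$, and*
$$0<\phi_*\le C\big(\alpha^{1/3}+|\rho-\rho_0|^{1/2}\big),\qquad0\le M_t\le C\phi_*,\qquad\partial_\alpha M_t\le C\phi_*/\alpha.$$
*There is $\tau\ge1$ such that $\phi_*-M_t\ge cr^{1/3}$ whenever $r$ is small, $|\rho-\rho_0|\le r\le\alpha\le2r$ and $\tau r^{4/3}\le t\le1$.*

*Proof.* Since $H'(0)<0$, there is a critical point $\phi_*>0$. By (D.3) it satisfies the stated bound, so it is small. For $\phi\ge\pi$ we then have $N_\rho(\phi)\le N_\rho(0)/\pi<N_\rho(\phi_*)$. Hence $N_\rho(\phi_*)-N_\rho(\phi)$ has the sign of $\phi-\phi_*$ for all $\phi\ge0$. Since $1-N_\rho(\phi_*)=\alpha/\phi_*$, it follows that
$$\tfrac12H'(\phi)(\phi-\phi_*)\ge\frac\alpha{\phi_*}(\phi-\phi_*)^2\qquad(\phi\ge0).$$
Together with $H(-\phi)=H(\phi)+4\alpha\phi$, this proves that $\phi_*$ is the unique minimizer.

Integration by parts gives $\int_0^\infty(\phi-\phi_*)H'e^{-H/2t}\le2t\int_0^\infty e^{-H/2t}$. Since $a_t\asymp1$,
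$$\int_0^\infty(\phi-\phi_*)^2p_t\le Ct\phi_*/\alpha.\tag{D.9}$$
Moreover $p_t(-\phi)=e^{-2\alpha\phi/t}p_t(\phi)$, so
$$\int_{-\infty}^0(\phi-\phi_*)^2p_t=\int_0^\infty\big[(\phi-\phi_*)^2+4\phi\phi_*\big]e^{-2\alpha\phi/t}p_t\le Ct\phi_*/\alpha.$$
This bounds the variance, and hence $\partial_\alpha M_t$. Next,
$$M_t=\int_0^\infty\phi\,(1-e^{-2\alpha\phi/t})\,p_t\le\int_0^\infty\min(\phi,\,2\alpha\phi^2/t)\,p_t.\tag{D.10}$$
Splitting the integral at $2\phi_*$ and using (D.9) gives $0\le M_t\le C\phi_*$.

For the last claim, (D.3) gives $r\le C\phi_*^3+Cr\phi_*$, so $\phi_*\ge cr^{1/3}$. For $t\ge r^{4/3}$, (D.4) gives $\int\phi^2p_t\le C\sqrt t$. By (D.10), $M_t\le Cr/\sqrt t\le C\tau^{-1/2}r^{1/3}$. Choose $\tau$ large. ∎

We now spread mass around the circle of quartic cut points of $o$. Let $\nu_r$ be the law of
$$y=e^{i\beta}\big(-\varrho,\ e^{i\theta}\sqrt{1-\varrho^2}\big),\qquad\varrho=\rho_0+rY_1,\qquad\beta=r(1+Y_2).$$
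Here $\theta,Y_1,Y_2$ are independent and $\theta$ is uniform. The $Y_i$ have a fixed smooth density on $\mathbb R$ supported in $[0,1]$.

**Lemma D.2.** *For small $r$ and $0<t\le1$:*

1. *$\int\|\mathrm{Hess}_x\mathbf K^t(x,y)\|\,\mathrm d\nu_r(y)\le Cr^{-2/3}$ for all $x\in U$;*
2. *$\|F^t_{\nu_r}-F^0_{\nu_r}\|_{C^2}\le C_r\,t\log(2+1/t)$;*
3. *$|\mathrm{grad}_o(F^t_{\nu_r}-F^0_{\nu_r})|\ge cr^{1/3}$ for $t=\tau r^{4/3}$.*

*Proof.* (1) Put $l=r+|x_2|$. We have
$$-\rho e^{i\alpha}=e^{i\beta}\big(-\varrho\bar x_1+e^{i\theta}\sqrt{1-\varrho^2}\,\bar x_2\big).$$
Thus $|\rho-\rho_0|\le Cl$, and $\rho$ and $\alpha-\beta$ depend only on $(\varrho,\theta)$. We claim that
$$\nu_r(|\alpha|\le u)\le C\sqrt{u/l}\qquad(u\ge r).\tag{D.11}$$
This is trivial if $|x_2|\le r$. Otherwise condition on $(\varrho,\beta)$. Then $\rho\sin\alpha=b_1+b_2\sin(\theta+b_3)$ with $b_2\asymp l$. The arcsine law gives mass at most $C\sqrt\delta$ to any interval of length $\delta$, which proves (D.11).

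By (D.8), it suffices to bound the integral of $\partial_\alpha M_t$. On $\{|\alpha|>r\}$, Lemma D.1 gives $\partial_\alpha M_t\le C(r^{-2/3}+\sqrt l/|\alpha|)$. A dyadic sum using (D.11) gives
$$\int_{|\alpha|>r}|\alpha|^{-1}\,\mathrm d\nu_r\le C(rl)^{-1/2}.$$
This region therefore contributes at most $C(r^{-2/3}+r^{-1/2})$.

For $\{|\alpha|\le r\}$, condition on $(\varrho,\theta)$. Then $\rho$ is fixed, and $\alpha$ has density at most $C/r$ on an interval of length $r$. If this interval meets $[-r,r]$, it lies in $[-2r,2r]$. By (D.11), this happens with probability at most $C\sqrt{r/l}$. Also
$$\int_{-r}^r\partial_\alpha M_t\,\mathrm d\alpha=2M_t(\rho,r)\le C(r^{1/3}+\sqrt l).$$
The contribution is thus at most $C\sqrt{r/l}\;r^{-1}(r^{1/3}+\sqrt l)\le Cr^{-2/3}$.

(2) The measure $\nu_r$ has a smooth density $\psi_r$. By left invariance,
$$F^t_{\nu_r}(x)=\int\mathbf K^t(o,z)\,\psi_r(xz)\,\mathrm dz.$$
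Differentiate $\psi_r$ under the integral, and use (2.1) and (F1).

(3) At $x=o$ we have $(\rho,\alpha)=(\varrho,\beta)$, and $Z_x$ acts as $-\partial_\alpha$. Since the minimizer of $H$ is unique, $\partial_\alpha\mathbf K^0=2\alpha-2\phi_*$. Thus
$$Z_x(\mathbf K^0-\mathbf K^t)=2(\phi_*-M_t)\ge cr^{1/3}$$
on the support of $\nu_r$, by Lemma D.1. Integrate in $y$. ∎

*Proof of Theorem 5.3.* Let $\delta>0$, and let $(r_k)_{k\ge1}$ be a decreasing sequence of radii to which Lemma D.2 applies. Put $w_k=\delta2^{-k}r_k^{2/3}$ and $w=\sum_kw_k\le\delta$. Define
$$\mu=(1-w)\nu_*+\sum_kw_k\nu_{r_k},$$
where $\nu_*$ is the law of $\mathrm{Exp}_o(v+\delta Y)$. Here $Y$ is uniform in the unit ball of $T_o\mathcal B$, and $v=O(\delta)$ is chosen so that $\int\mathrm{Log}_o\,\mathrm d\mu=0$. Then $\mu\ll\mathrm{vol}$, $\mathrm{grad}_oF^0_\mu=0$, and
$$\int d(o,y)\,\mathrm d\mu(y)\le C\delta.\tag{D.12}$$
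We first show that (U) holds for a small $\delta$ that does not depend on $(r_k)$.

*Small times.* By Lemma D.2(1), the $k$th summand contributes at most $C\delta2^{-k}$ to $\|\mathrm{Hess}\,F^t_\mu\|$ on $U$, uniformly in $t$. Each summand converges in $C^2(U)$, by Lemma D.2(2) or, for $\nu_*$, by (F2). Hence $F^t_\mu\to F^0_\mu$ in $C^2(U)$. Lemma D.2(1), (F2) and Fatou's lemma give the integrability required in (U). For small $\delta$,
$$\tfrac12g\le\mathrm{Hess}\,F^t_\mu\le Cg\quad\text{on }U,\qquad0\le t\le t_1.\tag{D.13}$$

By (F3) and (D.12), $\|F^t_\mu-\mathbf K^t(\cdot,o)\|_\infty\le C\delta$. After decreasing $t_1$ and $\delta$, Varadhan's theorem gives $F^t_\mu\ge F^t_\mu(o)+c$ outside the interior of $U$, for $t\le t_1$. Thus $x^t_\star$ is unique for $t\le t_1$, we have $x^0_\star=o$, and the stated growth bound holds.

*Uniqueness for $t\ge t_1$.* The eigenvalues of $-\Delta_{\mathcal B}$ are $k(k+2)+j^2$, with $k\ge0$ and $j=-k,-k+2,\dots,k$. The first positive one is $4$, and its eigenfunctions are the real linear functions on $\mathbb C^2$. Hence, as $t\to\infty$,
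$$\Phi^t=e^{2t}\log\big(\mathrm{vol}(\mathcal B)K(t,\cdot,\cdot)\big)\to\Phi^\infty=4\,\mathrm{Re}(y_1\bar x_1+y_2\bar x_2)\quad\text{in }C^\infty.$$
By homogeneity, $K$ is constant on the diagonal. For a real orthonormal eigenbasis $(\varphi_i)$ with eigenvalues $\lambda_i$, we therefore have
$$K(t,o,o)-K(t,x,o)=\tfrac12\sum_ie^{-\lambda_it/2}\big(\varphi_i(x)-\varphi_i(o)\big)^2\ge c_t\,d(x,o)^2.$$
So each member of the $C^2$-compact family $\{\Phi^t(\cdot,o)\}_{t\in[t_1,\infty]}$ has a unique, nondegenerate maximum. This property survives sufficiently small $C^2$ perturbations, uniformly over the family. By (D.12), $x^t_\star$ is unique for all $t\ge t_1$ when $\delta$ is small. Fix such a $\delta$.

*The bias.* At $t=\tau r_k^{4/3}$, we use $\mathrm{grad}_oF^0_\mu=0$, Lemma D.2, (F2) and (F3) to obtain
$$|\mathrm{grad}_oF^t_\mu|\ge c\delta2^{-k}r_k-\Big(C+\sum_{i<k}C_{r_i}\Big)t\log(2+1/t)-Cr_{k+1}^{2/3}.$$
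Set $r_k=(s_{j_k}/\tau)^{3/4}$. Since $t\log(2+1/t)=o(t^{3/4})$, we can choose $j_1<j_2<\cdots$ inductively so that each subtracted term is at most a quarter of the first term. We also require $\epsilon_{j_k}\le4^{-k}$. By (D.13), for $t=s_{j_k}$ and all large $k$,
$$d(x^t_\star,o)\ge c\,|\mathrm{grad}_oF^t_\mu|\ge c\,\delta\,2^{-k}t^{3/4}\ge\epsilon_{j_k}t^{3/4}.\qquad∎$$
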